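# On the EXP-Completeness of Truthful Multi-Item Acquiring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the item-acquiring problem of Shan, Zhang, Zhang and Wang, in which a collector chooses among $k$ items of i.i.d. quality using the owner's report and one noisy score per item. The optimal truthful mechanism solves a linear program of size exponential in $k$. We show that settling for a tiny fraction of the reward does not make the problem tractable. When the single-item prior and noise matrix are listed in binary and $k$ is unary, deciding whether the optimal reward is positive is EXP-complete. Hence, unconditionally, no deterministic polynomial-time algorithm approximates the optimal reward within any factor. This holds even if only one quality exceeds the bar and better items receive stochastically higher scores. We also construct instances on which positive reward is attainable, but every truthful mechanism attaining it encodes an EXP-complete language on all inputs of a given length. Under the Exponential Time Hypothesis, the exponent in the running time of the linear program is optimal up to a constant factor. In contrast, for positive noise matrices with monotone likelihood ratios, a closed formula decides whether positive reward is attainable.

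## 1 Introduction

Many selection decisions rest on information held by the party being judged. A conference, for example, wants to accept only good papers. An author knows her papers well, but wants as many acceptances as possible. The conference cannot pay her to be honest. It can only commit to a rule that combines her statements with noisy reviews.

Shan, Zhang, Zhang and Wang [1] model this as the *item-acquiring problem*, with a collector, an owner and an impartial appraiser. For one item, the optimal mechanism is computable in polynomial time. For $k$ items, their optimal mechanism OM$_k$ requires an exponentially large linear program, so they examine two simpler alternatives. The Ranking Mechanism is not truthful. Union Mechanisms with truthful components are truthful, but the one built from optimal single-item mechanisms can earn nothing when OM$_k$ earns a positive reward.

These examples concern particular mechanisms. They leave room for a better simple mechanism that secures a constant fraction of the optimum, or for a smaller program that exploits the symmetry among the items. This paper shows how far such improvements can go in the worst case.

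### 1.1 Our Contribution

Call a mechanism *profitable* if it is incentive compatible and has positive expected reward. Let $N$ be the length of an instance, with the single-item data in binary and $k$ in unary.

Our main result is that deciding whether OM$_k$ is profitable is EXP-complete (Theorem 4). Consequently, for some constant $c>0$, no deterministic algorithm running in time $O(2^{N^c})$ approximates the optimal reward within any factor. This needs no complexity assumption. Under the Exponential Time Hypothesis (ETH), the time $N^{O(k)}$ of the linear program also cannot be improved to $N^{o(k)}$ (Theorem 3).

Running a profitable mechanism is hard as well. We give instances with positive optimal reward on which no Union Mechanism is profitable, whatever its components, and on which every profitable mechanism encodes an exponential-time computation (Theorem 5). Thus no deterministic polynomial-time algorithm computes the acquiring probabilities of a symmetric truthful mechanism that always earns a positive fraction of the optimum. Without symmetry, and even if decisions only need to be sampled, polynomial-size circuits cannot do so unless EXP = PSPACE (Corollary 1).

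In all our hard instances, only one quality exceeds the bar, and the score distributions have full support and are ordered by first-order stochastic dominance. If this order is strengthened to the likelihood-ratio order, profitability is decidable in polynomial time (Theorem 1).

The hard instances have growing numbers of qualities and scores, and they use exponentially small probabilities. Our bounds concern exact computation and multiplicative approximation. They do not exclude good additive guarantees.

### 1.2 Related work

The closest work is [1], whose model we use unchanged. We know of no earlier computational lower bound for it. The use of an owner's knowledge in peer review was proposed by Su [2]. Jackson and Sonnenschein [3] show that linking many decisions makes the loss per decision vanish, which is an additive guarantee.

For auctions, Daskalakis, Deckelbaum and Tzamos [4] prove that optimal mechanism design is #P-hard for one additive buyer with independent values. Liu, Liu and Wang [5] prove #P-hardness for i.i.d. values. In that setting a simple mechanism still earns a constant fraction of the optimum [6]. Mehta et al. [7] study the NP-hard problem of selecting random variables with the largest expected maximum, which resembles our problem when reports only name the best item.

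Our Lemma 1 adapts known tools: the sum-check protocol [8], the reduction of two claims to one along a line [9], and self-reducible sequences of polynomials [10]. Feige and Kilian [11] apply such methods to exponential-time computations. Hardness results for succinct Markov decision processes appear in [12] and, through interactive proofs, in [13]. The main new step here is Theorem 2, which realizes the flow constraints of such a process through the incentives of one owner with i.i.d. items.

## 2 Multi-item Mechanisms

An instance consists of a set $V$ of $n$ qualities, a set $S$ of $m$ scores, a prior $d$ on $V$, a stochastic matrix $R=[r(v,s)]$, a quality bar $t$, and the number of items $k$. All numbers are rational. Qualities are drawn independently from $d$, and an item of quality $v$ independently receives score $s$ with probability $r(v,s)$.

Throughout, a single-item function applied to vectors denotes the product over coordinates. For example, $r(\vec v,\vec s)=\prod_i r(v_i,s_i)$.

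A mechanism acquires item $i$ with probability $x_i(\vec v,\vec s)$ when the report is $\vec v$ and the scores are $\vec s$. The owner reports before the scores are drawn and maximizes the expected number of acquired items. Write
$$A(\vec v,\vec s)=\sum_i x_i(\vec v,\vec s),\qquad U(\vec v)=\sum_{\vec s}A(\vec v,\vec s)\,r(\vec v,\vec s).$$
The mechanism is *incentive compatible* if
$$U(\vec v)=\max_{\vec v'}\sum_{\vec s}A(\vec v',\vec s)\,r(\vec v,\vec s)\qquad\text{for all }\vec v. \tag{1}$$
It is *monotone* if each $x_i$ is nondecreasing in $s_i$. It is *symmetric* if $A$ is unchanged when the same permutation is applied to $\vec v$ and $\vec s$. The collector's expected reward is
$$\mathrm{Rew}=\sum_{\vec v,\vec s}d(\vec v)\,r(\vec v,\vec s)\sum_i(v_i-t)\,x_i(\vec v,\vec s).$$
Bounding every quality by the highest one gives
$$\mathrm{Rew}\le\sum_{\vec v}d(\vec v)\,\bigl(\max_i v_i-t\bigr)\,U(\vec v). \tag{2}$$

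The mechanism OM$_k$ maximizes the reward among incentive-compatible monotone mechanisms. We denote its reward by OPT. Its linear program has $k(nm)^k$ variables and can be solved in time $N^{O(k)}$. Averaging over permutations shows that some optimal mechanism is symmetric.

A Union Mechanism [1] redistributes the acquiring probabilities of $k$ single-item mechanisms. We use only the fact that its total has the form $A(\vec v,\vec s)=\sum_i A_i(v_i,s_i)$ with $A_i\ge0$.

All profitable mechanisms that we construct have the following form.

**The Two-Lottery Mechanisms (TLM).** Fix functions $A^0,A^1:S^k\to[0,1]$ that are nondecreasing in every coordinate. On report $\vec v$, choose the $\beta\in\{0,1\}$ maximizing $\sum_{\vec s}A^\beta(\vec s)r(\vec v,\vec s)$, with ties going to $0$. Divide the probability $A^\beta(\vec s)$ equally among the items of highest reported quality.

A TLM is incentive compatible, since the truthful report selects the lottery that the owner prefers. It is monotone and satisfies (2) with equality. It is symmetric if $A^0$ and $A^1$ are.

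We begin with an easy case. A positive matrix $R$ has *monotone likelihood ratios* if $r(v,s)/r(v,s')$ is nonincreasing in $v$ whenever $s<s'$.

**Theorem 1.** *Suppose that $R$ is positive and has monotone likelihood ratios, and let $\bar s$ be the highest score. Then $\mathrm{OPT}>0$ if and only if*
$$E\bigl[\max_i v_i\mid s_1=\dots=s_k=\bar s\bigr]>t.$$
*This condition can be checked in polynomial time.*

*Proof.* If the condition holds, take the TLM in which both lotteries are the indicator of $(\bar s,\dots,\bar s)$. It is profitable.

Conversely, consider an incentive-compatible mechanism, and let $W(\vec v)=U(\vec v)/\prod_i r(v_i,\bar s)$. By (1), $W$ is a maximum of nonnegative, coordinatewise nonincreasing functions, so it has both properties.

Draw the qualities independently from the posterior proportional to $d(v)r(v,\bar s)$. The right side of (2) is a positive multiple of $E[(\max_i v_i-t)W]$. Harris's inequality [14] states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Hence this expectation is at most $E[\max_i v_i-t]\,E[W]$, which is nonpositive if the condition fails.

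Finally, the distribution function of the maximum is the $k$-th power of the posterior distribution function, so the condition is easy to check. ∎

We now weaken the assumption on the appraiser. Call an instance *ordered* if:

- all qualities, all scores and the bar lie in $[0,1]$, and exactly one quality exceeds the bar;
- all entries of $R$ are positive;
- $\sum_{s'\ge s}r(v,s')$ is strictly increasing in $v$ for every score $s$ except the lowest.

For an ordered instance with $k=1$, some optimal mechanism ignores the report [1, Theorem 5]. With many items, the situation is very different.

## 3 Mechanisms and Flows

An owner who chooses between two lotteries receives the larger of two linear forms. We will arrange for these forms to be the inflow and the outflow at a state of an exponentially large network. The collector can then make a profit only by nearly balancing the two.

**Flow systems.** There are four *colors* $c\in\{0,1\}^2$, and the first bit of a color is its *parity*. A *flow system of length $k\ge2$* is an explicit list of the following data.

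- Disjoint nonempty alphabets $\Sigma_1,\dots,\Sigma_k$. The letters of $\Sigma_1$ are called *headers*.
- *Forbidden patterns*, each a nonempty set of letters from distinct alphabets.
- A *register* $B_c\subseteq\{2,\dots,k\}$ for each color $c$.
- For each header $h$, a color $c(h)$ and a rational distribution $P_h$ on the two colors of the opposite parity.

A *state* is a color $c$ together with an element of $\prod_{i\in B_c}\Sigma_i$. A *move* is a word $\omega\in\prod_i\Sigma_i$ that contains no forbidden pattern.

A move with header $h$ leaves the state $\mathrm{tail}(\omega)=(c(h),\omega|_{B_{c(h)}})$ and enters the state $(c,\omega|_{B_c})$ with probability $P_h(c)$. Let $P(\omega,u)$ be its probability of entering $u$, and let $\beta(\omega)$ be the parity of its tail.

A *flow* assigns a number $z(\omega)\ge0$ to each move. Its mass is $\|z\|=\sum_\omega z(\omega)$. Define
$$\mathrm{out}(u)=\sum_{\mathrm{tail}(\omega)=u}z(\omega),\qquad \mathrm{in}(u)=\sum_\omega P(\omega,u)z(\omega),\qquad \mathrm{exc}(z)=\sum_u\bigl(\mathrm{out}(u)-\mathrm{in}(u)\bigr)_+ .$$
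Both $\mathrm{out}$ and $\mathrm{in}$ sum to $\|z\|$. Therefore
$$\mathrm{exc}(z)=\sum_u\bigl(\mathrm{in}(u)-\mathrm{out}(u)\bigr)_+,\qquad \sum_u\max\{\mathrm{in}(u),\mathrm{out}(u)\}=\|z\|+\mathrm{exc}(z). \tag{3}$$
A *circulation* is a nonzero flow with $\mathrm{exc}(z)=0$.

**Theorem 2.** *Given a flow system of length $k$ and a rational $\gamma\in(0,1)$, one can compute in polynomial time an ordered $k$-item instance whose scores include the letters, two reports $\vec g_0,\vec g_1$, and positive score weights $\theta(s)$, with the following properties.*

*(a) If the system has a circulation, then some symmetric TLM is profitable.*

*(b) For every profitable mechanism, monotone or not, there is a permutation $\tau$ of the items such that the flow*
$$z_\tau(\omega)=\theta(\omega)\,A(\tau\vec g_{\beta(\omega)},\tau\omega)$$
*satisfies $\mathrm{exc}(z_\tau)<\gamma\|z_\tau\|$.*

*(c) No Union Mechanism is profitable.*

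*Proof.* The first three steps construct the instance, and the last three verify the properties.

**Step 1: scores and types.** There is a lowest score $\bot$, of rank $0$. The other scores are the letters, with ranks $1,\dots,m-1$ in any order. The numerical value of a score is its rank divided by $m$.

Call a score vector *valid* if it equals $\tau\omega$ for a permutation $\tau$ and a move $\omega$. This representation is unique because the alphabets are disjoint.

We first describe the elements of $V$ as abstract *types*, grouped into *classes*. Each type $v$ has a *template* $\rho(v,\cdot)$ that maps letters to $[0,1]$. We list the classes from lowest to highest quality.

*Guards.* Each guard forms a class by itself. For each $i$, one guard has as its template the indicator of the letters outside $\Sigma_i$. For each forbidden pattern $F$, one guard has template $0$ on the letters that share an alphabet with a letter of $F$ but are not in $F$, and template $1$ elsewhere.

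An invalid vector either misses an alphabet or is a permutation of a word containing a forbidden pattern. This gives the following property.

> (G) On a valid vector, every guard's template vanishes at some coordinate. On an invalid vector, some guard's template equals $1$ at every coordinate other than $\bot$.

*Probes.* There is one class for each color $c$. Each of its types is attached to a position $i$, and its template vanishes outside $\Sigma_i$.

- Position $1$ has one type. Its template at $h$ is $1$ if $c(h)=c$, is $P_h(c)$ if $c$ and $c(h)$ have opposite parities, and is $0$ otherwise.
- A position $i\in B_c$ has one type for each letter of $\Sigma_i$, whose template is the indicator of that letter.
- Every other position $i$ has one type, whose template is the indicator of $\Sigma_i$.

For a state $u$ of color $c$, let $\vec p(u)$ be the profile whose $i$-th entry is the class-$c$ type attached to position $i$, chosen to match $u$ when $i\in B_c$. The profiles $\tau\vec p(u)$ are distinct for distinct pairs $(\tau,u)$, and
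$$\rho(\tau\vec p(u),\tau'\omega)=\mathbf 1[\tau=\tau']\,\bigl(\mathbf 1[\mathrm{tail}(\omega)=u]+P(\omega,u)\bigr). \tag{4}$$
Any other profile drawn from a single probe class misses a position, so its template vanishes on all valid vectors.

*The top class.* This class has three types $g_0<g_1<g_*$. The template of $g_\beta$ is the indicator of the headers $h$ for which $c(h)$ has parity $\beta$. The template of $g_*$ is the indicator of $\Sigma_2\cup\dots\cup\Sigma_k$.

Put $\vec g_\beta=(g_\beta,g_*,\dots,g_*)$. The only top-class profile whose template is nonzero at $\tau\omega$ is $\tau\vec g_{\beta(\omega)}$, and its template there is $1$.

**Step 2: the appraiser.** Number the types $\ell(v)=1,\dots,n$, class by class in the order above. Set
$$M=(2nm)^k,\qquad \epsilon=\frac{\gamma}{40M^2},\qquad \lambda(v)=(\epsilon/3)^{n-\ell(v)}.$$
For each letter $s$, let
$$\theta(s)=\epsilon^{\mathrm{rank}(s)},\qquad r(v,s)=\lambda(v)\,\theta(s)\,\bigl(\rho(v,s)+\epsilon\bigr).$$
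In each row these entries sum to at most $4\epsilon\le1/2$. Give the remaining probability to $\bot$.

All entries of $R$ are positive. From one type to the next, $\lambda$ grows by the factor $3/\epsilon$, while $\rho+\epsilon$ stays in $[\epsilon,2]$. So the probability of every letter strictly increases with the type, which gives the required stochastic dominance.

Put $\theta(\bot)=r(g_0,\bot)/\lambda(g_0)\ge1/2$, and define
$$\tilde\rho(v,s)=\frac{r(v,s)}{\lambda(v)\theta(s)}.$$
The value $\tilde\rho(v,\bot)$ decreases with the type and equals $1$ at $g_0$. It is therefore at least $1$ for guards and at most $1$ for the top class. On letters, $\tilde\rho=\rho+\epsilon$. Expanding the product shows that every vector of letters satisfies
$$0\le\tilde\rho(\vec v,\vec s)-\rho(\vec v,\vec s)\le2^k\epsilon,\qquad \tilde\rho(\vec v,\vec s)\le2^k. \tag{5}$$

For an incentive-compatible mechanism, write $y(\vec v,\vec s)=\theta(\vec s)A(\vec v,\vec s)$ and $\bar U(\vec v)=U(\vec v)/\lambda(\vec v)$. Then (1) becomes
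$$\bar U(\vec v)=\sum_{\vec s}y(\vec v,\vec s)\tilde\rho(\vec v,\vec s)=\max_{\vec v'}\sum_{\vec s}y(\vec v',\vec s)\tilde\rho(\vec v,\vec s). \tag{6}$$
Let $Y$ be the largest value of $y$, and let $L=\bigl(\sum_{v,s}\tilde\rho(v,s)\bigr)^k\ge1$. Then $\sum_{\vec v}\bar U(\vec v)\le LY$.

**Step 3: the prior and the qualities.** We choose these so that profiles mixing several classes have negligible weight.

Number the classes $1,\dots,J$ in increasing order. Let $\kappa_j=2M$ for guard classes and $\kappa_j=1-\gamma/4$ for probe classes. Set
$$\delta=\frac{\epsilon}{(2M+n)L}.$$
A type $v$ in class $j$ has prior probability proportional to $\delta^{J-j}/\lambda(v)$. Its quality is $\mu_v-(n-\ell(v))\delta$, where
$$\mu_v=-\kappa_j\,\delta^{-k(J-j)}\ \text{ if }j<J,\qquad \mu_{g_0}=\mu_{g_1}=0,\qquad \mu_{g_*}=1.$$
The bar is $0$. Qualities strictly increase with $\ell$, and only $g_*$ exceeds the bar.

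An increasing affine map moves the qualities and the bar into $[0,1]$, making the instance ordered. It multiplies every reward by a positive constant, so we calculate without it. All numbers have polynomial bit length and are computable in polynomial time.

Consider a profile whose entries lie in classes $j_1,\dots,j_k$, and whose highest entry $v$ lies in class $j$. Up to a common positive factor, the coefficient of $\bar U(\vec v)$ in (2) is
$$\delta^{\sum_i(J-j_i)}\bigl(\mu_v-(n-\ell(v))\delta\bigr).$$
If all $j_i$ equal $j$, this is within $n\delta$ of $-\kappa_j$ when $j<J$, and within $n\delta$ of $\mu_v$ when $j=J$. Otherwise the exponent is at least $k(J-j)+1$, and the coefficient has absolute value at most $(2M+n)\delta$.

Define three sums of $\bar U$:

- $G$ runs over the top-class profiles that contain $g_*$;
- $H$ runs over the profiles drawn from a single probe class;
- $K$ runs over the profiles $(v,\dots,v)$ in which $v$ is a guard.

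We have shown that, for a constant $Z>0$ independent of the mechanism, the right side of (2) equals
$$Z\bigl[G-(1-\gamma/4)H-2MK+\mathrm{err}\bigr],\qquad |\mathrm{err}|\le(2M+n)\delta LY=\epsilon Y. \tag{7}$$

**Step 4: proof of (a).** Scale a circulation $z$ so that $\|z\|=1/k!$. Let $y^\beta(\tau\omega)=z(\omega)$ whenever $\beta(\omega)=\beta$, and let $y^\beta$ vanish on all other vectors. Then $\sum_{\beta,\vec s}y^\beta(\vec s)=1$. With $\zeta=\epsilon^{km}$, define
$$A^\beta(\vec s)=\zeta\sum_{\vec s'\le\vec s}\frac{y^\beta(\vec s')}{\theta(\vec s')},$$
where the order is coordinatewise. These functions are symmetric and nondecreasing. They are at most $1$, since $\theta\ge\zeta$ on vectors of letters. So they define a symmetric TLM.

If $\vec s$ contains $\bot$, then $A^\beta(\vec s)=0$. For distinct vectors of letters $\vec s'\le\vec s$, we have $\theta(\vec s)/\theta(\vec s')\le\epsilon$. Hence
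$$0\le\theta(\vec s)A^\beta(\vec s)/\zeta-y^\beta(\vec s)\le\epsilon.$$
In particular, $Y\le2\zeta$. Combining this with (5), every profile satisfies
$$0\le\frac{\bar U(\vec v)}{\zeta}-\max_\beta\sum_{\vec s\text{ valid}}y^\beta(\vec s)\rho(\vec v,\vec s)\le2(2m)^k\epsilon. \tag{8}$$

We sum the maximum in (8) over each of the three sets of profiles.

- For $G$ the sum is $1$. Each valid vector lies in the support of exactly one top-class template, and the valid vectors in each such support have a single parity.
- For $H$ the sum is $k!\sum_u\max\{\mathrm{in}(u),\mathrm{out}(u)\}=1$, by (3) and (4).
- For $K$ the sum is $0$, by (G).

There are $n^k$ profiles in all, so $G\ge\zeta$, $H\le(1+2M\epsilon)\zeta$ and $K\le2M\epsilon\zeta$. A TLM attains equality in (2). Thus (7) gives
$$\frac{\mathrm{Rew}}{Z\zeta}\ge\frac\gamma4-2M\epsilon-4M^2\epsilon-2\epsilon\ge\frac\gamma4-8M^2\epsilon>0.$$

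**Step 5: proof of (b).** Take a profitable mechanism. Let $Y_0$ be the largest value of $y$ on invalid score vectors. Let $Y_1$ be its largest value on valid ones, or $0$ if there are none.

Any profile can imitate any report. Applying (6) to the guard supplied by (G), and to the probe profile $\tau\vec p(\mathrm{tail}(\omega))$ for a valid vector $\tau\omega$, gives
$$K\ge Y_0,\qquad H\ge Y_1. \tag{9}$$
For top-class profiles, $\tilde\rho(\vec v,\vec s)\le2^k$ holds even when $\vec s$ contains $\bot$. Separating valid from invalid vectors and using (5), we obtain
$$G\le\sum_\tau\|z_\tau\|+M\epsilon Y_1+MY_0.$$
The bracket in (7) is positive and $Y\le Y_0+Y_1$. By (9), the term $2MK$ absorbs $(M+\epsilon)Y_0$, and therefore
$$\sum_\tau\|z_\tau\|>(1-\gamma/4-2M\epsilon)H\ge(1-\gamma/2)H\ge\frac{H}{1+\gamma}. \tag{10}$$

Now let $u$ be a state of parity $\beta$, and compute $\mathrm{in}$ and $\mathrm{out}$ for the flow $z_\tau$. By (4) and (6), the profile $\tau\vec p(u)$ obtains scaled utility at least $\mathrm{out}(u)$ by reporting $\tau\vec g_\beta$. It obtains at least $\mathrm{in}(u)$ by reporting $\tau\vec g_{1-\beta}$. Summing and using (3),
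$$H\ge\sum_\tau\bigl(\|z_\tau\|+\mathrm{exc}(z_\tau)\bigr).$$
With (10), this yields $\sum_\tau\mathrm{exc}(z_\tau)<\gamma\sum_\tau\|z_\tau\|$. Some $\tau$ therefore satisfies (b).

**Step 6: proof of (c).** Take an incentive-compatible Union Mechanism, a report and a valid score vector. Replace by $\bot$ the score of an item whose term $A_i(v_i,s_i)$ is smallest.

Since $k\ge2$, the total $A$ keeps at least half of its value. The weight $\theta$ grows by a factor of at least $1/(2\epsilon)\ge2$, and the new vector is invalid. Hence $Y=Y_0$, which is at most $K$ as in (9). Since $G\le MY$, the bracket in (7) is at most $(M+\epsilon-2M)K\le0$. ∎

## 4 Lower Bounds

A first application determines the dependence on $k$. We use the result of Chen et al. [15] that, under ETH, no algorithm decides whether a graph on $p$ vertices has a $j$-clique in time $\varphi(j)p^{o(j)}$, for any computable $\varphi$.

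**Theorem 3.** *Under ETH, no algorithm decides whether $\mathrm{OPT}>0$ on ordered instances in time $\varphi(k)N^{o(k)}$, for any computable $\varphi$.*

*Proof.* Given a graph and a clique size $j\le p$, let $k=j+1$. Let $\Sigma_2,\dots,\Sigma_k$ be copies of the vertex set, and forbid all pairs of equal or nonadjacent vertices. Make all registers empty. Use two headers, one leading from color $(0,0)$ to color $(1,0)$ and one leading back.

A $j$-clique gives two moves that form a circulation. Without a $j$-clique there are no moves, so the inequality in Theorem 2(b) cannot hold. Theorem 2 with $\gamma=1/2$ therefore gives an instance of length polynomial in $p$ that has $\mathrm{OPT}>0$ exactly when a $j$-clique exists. ∎

For an unconditional bound, flows must carry out exponentially long computations. Theorem 2 enforces balance only to polynomially many bits of precision, so we cannot let errors double at each step. The sum-check protocol prevents this growth.

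**Lemma 1.** *Let $\mathcal L\in\mathrm{EXP}$. In time polynomial in $\nu$, one can construct a flow system and a rational $\gamma\in(0,1)$. For each $w\in\{0,1\}^\nu$, one can compute in polynomial time two moves $\omega_{w,0}$ and $\omega_{w,1}$. Call $\omega_{w,\alpha}$ correct if $\alpha=\mathbf 1[w\in\mathcal L]$, and incorrect otherwise. These objects have two properties.*

*(a) Some circulation vanishes on every incorrect move.*

*(b) If $\mathrm{exc}(z)<\gamma\|z\|$, then for every $w$ the correct move carries strictly more flow than the incorrect one.*

*Proof.* **The polynomials.** Place side by side the tableau circuits of a machine for $\mathcal L$ on all inputs of length $\nu$ [16, Chapter 20]. This gives an acyclic circuit with gates $a\in\{0,1\}^b$, where $b=\mathrm{poly}(\nu)$. Each gate is either the constant $0$ or the NAND of an ordered pair of gates, and the wiring is computable in polynomial time. Let $f(a)$ be the value of gate $a$. For each $w$, an efficiently computable gate $a(w)$ has value $\mathbf 1[w\in\mathcal L]$.

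The Cook–Levin construction gives a polynomial-size 3CNF formula $\chi(a,a',a'',e)$ with auxiliary variables $e$. It has exactly one satisfying $e$ if $a$ is the NAND of $(a',a'')$, and none otherwise. Regard $\chi$ as a polynomial over $\mathrm{GF}(2)$, namely the product of its clause polynomials.

Put $\mathrm{eq}(\eta,a)=\prod_i\bigl(\eta_ia_i+(1-\eta_i)(1-a_i)\bigr)$. Define multilinear polynomials by $f_0=0$ and
$$f_{i+1}(\eta)=\sum_{a,a',a'',e\text{ Boolean}}\mathrm{eq}(\eta,a)\,\chi(a,a',a'',e)\,\bigl(1-f_i(a')f_i(a'')\bigr). \tag{11}$$
By induction, $f_i$ agrees with $f$ on all gates of depth at most $i$. So $f_{2^b}$ agrees with $f$ on every gate.

Between $f_i$ and $f_{i+1}$, insert the summand of (11) and its partial sums, summing over one more Boolean variable each time. Regard all these as polynomials in $\xi=(\eta,a,a',a'',e)$. We obtain a sequence $Q_0=0,Q_1,\dots,Q_T$, where $T\le2^{\mathrm{poly}(\nu)}$. All total degrees are at most $\Delta=4b+3|\chi|$, where $|\chi|$ is the number of clauses.

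At the point $\xi_a$ whose $\eta$-part is $a$ and whose other coordinates vanish, $Q_T(\xi_a)=f(a)$. Each polynomial is obtained from two values of its predecessor:
$$Q_j(\xi)=\Phi_j\bigl(\xi,\,Q_{j-1}(\xi'),\,Q_{j-1}(\xi'')\bigr). \tag{12}$$
For a partial sum, $\Phi_j$ adds the two values. For a summand, it evaluates the product in (11). The points $\xi',\xi''$ and the function $\Phi_j$ are computable in polynomial time, given $j$ and $\xi$.

We work in $\mathbb F=\mathrm{GF}(2^q)$, where $q$ is the least number of the form $2\cdot3^i$ with $2^q\ge2T\Delta$. For such $q$, the polynomial $X^q+X^{q/2}+1$ is irreducible over $\mathrm{GF}(2)$ [17], so field arithmetic is efficient.

**The moves.** Each gate $a$ has three kinds of states:

- an *entry* $[a]$;
- *claims* $[a,j,\xi,\alpha]$, with $0\le j\le T$ and $\alpha\in\mathbb F$, called true if $Q_j(\xi)=\alpha$;
- *challenges* $[a,j,\xi,\pi,\sigma]$, where $1\le j\le T$, $\pi$ is a univariate polynomial over $\mathbb F$ of degree at most $\Delta$, and $\sigma$ is a string of at most $q$ bits.

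There are five kinds of moves.

1. From $[a]$, *declare* a bit $\alpha$ and enter $[a,T,\xi_a,\alpha]$.
2. From $[a,j,\xi,\alpha]$ with $j\ge1$, choose any $\pi$ with $\Phi_j(\xi,\pi(0),\pi(1))=\alpha$, and enter $[a,j,\xi,\pi,\emptyset]$.
3. From a challenge with $|\sigma|<q$, append a uniformly random bit to $\sigma$.
4. From a challenge with $|\sigma|=q$, read $\sigma$ as a field element and enter $[a,\,j-1,\,\xi'+\sigma(\xi''-\xi'),\,\pi(\sigma)]$.
5. From $[a,0,\xi,0]$, enter $[a+1\bmod2^b]$.

Let $\omega_{w,\alpha}$ be the move that declares $\alpha$ at $[a(w)]$.

A tour through all gates takes $\Lambda=2^b(T(q+2)+2)$ moves, and $\Lambda$ is even. Each state determines its place in the tour, which we call its *clock* in $\mathbb Z_\Lambda$. Every move advances the clock by one. Set $\gamma=1/(5\Lambda)$.

**The encoding.** Color a state by the parity of its clock and the last bit of $\sigma$, using $0$ if there is no such bit. The two or three states involved in a move then have distinct colors.

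Encode a move by its header and four disjoint registers of polynomially many binary positions. Write each state involved in the register of its color, and fill unused registers with zeros.

A polynomial-size circuit recognizes these encodings. Add one position for each of its wires. Forbid every local violation of the circuit's computation, as well as the output $0$. The remaining words correspond one-to-one to the moves above, and the word of a move is computable in polynomial time. Register contents that encode no state of their color meet no move and can be ignored.

**Proof of (a).** Start at $[0]$ and always declare $f(a)$. In a move of kind 2, choose the restriction $\pi^*(X)=Q_{j-1}(\xi'+X(\xi''-\xi'))$. By (12), this choice is allowed at a true claim, and it leads only to true claims.

The process therefore returns to $[0]$ after exactly $\Lambda$ moves. The probabilities with which it uses the moves form the required circulation.

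**Proof of (b).** Define a potential $\psi$ with values in $[0,1]$. It is $0$ at entries and at true claims. At a false claim with index $j$, it is $1-j\Delta/2^q\ge1/2$. At a challenge, it is the expected potential of the next claim reached.

No move decreases the potential in expectation. This is immediate except for a move of kind 2 from a false claim. There, (12) implies $\pi\ne\pi^*$, so the two polynomials agree on at most $\Delta$ points. The challenge entered has potential at least
$$\Bigl(1-\frac{\Delta}{2^q}\Bigr)\Bigl(1-\frac{(j-1)\Delta}{2^q}\Bigr)\ge1-\frac{j\Delta}{2^q}.$$
Moreover, a false declaration increases the potential by at least $1/2$.

Fix $w$, and let $z^+$ and $z^-$ be the flows on its correct and incorrect moves. Weight the expected change of potential on each move by $z$, and sum. By (3),
$$\frac{z^-}{2}\le\sum_u\psi(u)\bigl(\mathrm{in}(u)-\mathrm{out}(u)\bigr)\le\mathrm{exc}(z). \tag{13}$$

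Let $C_i$ be the total flow on the moves whose tails have clock $i$. Then $C_i-C_{i-1}$ is the sum of $\mathrm{out}-\mathrm{in}$ over the states with clock $i$. Summing along an arc of $\mathbb Z_\Lambda$ shows that any two values $C_i$ differ by at most $\mathrm{exc}(z)$. Their average is $\|z\|/\Lambda$.

The entry $[a(w)]$ is the only state with its clock. If $\mathrm{exc}(z)<\|z\|/(5\Lambda)$, it follows that
$$z^++z^-\ge\frac{\|z\|}{\Lambda}-\mathrm{exc}(z)>4\,\mathrm{exc}(z)\ge2z^-,$$
where the last step is (13). Hence $z^+>z^-$. ∎

We can now prove the main result.

**Theorem 4.** *Deciding whether $\mathrm{OPT}>0$ is EXP-complete under polynomial-time many-one reductions. Even on ordered instances, it is EXP-hard to distinguish between the following cases:*

- *some symmetric TLM is profitable;*
- *no mechanism, monotone or not, is profitable.*

*Consequently, for some $c>0$, no deterministic algorithm running in time $O(2^{N^c})$ approximates OPT within any finite multiplicative factor.*

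*Proof.* The linear program places the problem in EXP.

For hardness, let $\mathcal L\in\mathrm{EXP}$ and $w\in\{0,1\}^\nu$. Take the system of Lemma 1, delete the move $\omega_{w,0}$ by making it a forbidden pattern, and apply Theorem 2.

If $w\in\mathcal L$, the deleted move is incorrect. The circulation of Lemma 1(a) survives, so some symmetric TLM is profitable.

If $w\notin\mathcal L$, the deleted move is correct. By Theorem 2(b), a profitable mechanism would give a flow with $\mathrm{exc}(z)<\gamma\|z\|$ that vanishes on this move. This contradicts Lemma 1(b).

A multiplicative approximation of OPT is positive exactly when OPT is. By the time hierarchy theorem, we can choose $\mathcal L\in\mathrm{EXP}\setminus\mathrm{DTIME}(2^\nu)$. The reduction has $N\le\nu^C$ for a constant $C$ and all large $\nu$. The last claim follows with $c=1/(2C)$. ∎

One might hope to run a profitable mechanism without knowing its reward. The next theorem shows that the acquiring probabilities themselves contain the computation.

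**Theorem 5.** *Let $\mathcal L\in\mathrm{EXP}$. In time polynomial in $\nu$, one can construct an ordered instance with $\mathrm{OPT}>0$ on which no Union Mechanism is profitable. For every profitable mechanism on this instance, there is a permutation $\tau$ such that membership in $\mathcal L$ of any $w\in\{0,1\}^\nu$ can be decided in polynomial time from $\tau$ and two values of $A$. If the mechanism is symmetric, $\tau$ can be the identity.*

*Proof.* Apply Theorem 2 to the system of Lemma 1, deleting no move. Parts (a) and (c) of that theorem give the first assertion.

For a profitable mechanism, take $\tau$ from part (b). By Lemma 1(b),
$$w\in\mathcal L\iff z_\tau(\omega_{w,1})>z_\tau(\omega_{w,0}).$$
Each side of the comparison is one value of $A$ multiplied by an efficiently computable weight. If the mechanism is symmetric, $z_\tau$ does not depend on $\tau$. ∎

**Corollary 1.** *Suppose that a profitable mechanism is chosen for each ordered instance with $\mathrm{OPT}>0$.*

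*(i) If these mechanisms are symmetric, no deterministic algorithm computes their acquiring probabilities, as rational numbers, from the instance, the report and the scores in time $O(2^{N^c})$. Here $c>0$ is an absolute constant.*

*(ii) If their acquiring probabilities are computed by Boolean circuits of size polynomial in $N$, then $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

*(iii) If their decisions are sampled by Boolean circuits of size polynomial in $N$ with fair random bits, then $\mathrm{EXP}=\mathrm{PSPACE}$.*

*Proof.* For (i), Theorem 5 turns such an algorithm into one deciding $\mathcal L$ in time $2^{O(N^c)}+\mathrm{poly}(\nu)$. For small $c$, this contradicts the time hierarchy theorem as before.

For (ii), use the circuit and the permutation $\tau$ as advice in Theorem 5.

For (iii), a polynomial-space machine can enumerate all circuits of the given size and test each for incentive compatibility and positive reward. These tests add exponentially many efficiently computable rationals that have a common denominator of polynomial length. The machine therefore distinguishes the two cases of Theorem 4. ∎

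## 5 Conclusion and Future Work

In the general item-acquiring model, deciding whether any truthful mechanism earns a positive reward is EXP-complete. This remains true with one quality above the bar and stochastically ordered scores. A polynomial-time multiplicative guarantee therefore requires further assumptions. Three directions remain open.

*Monotone likelihood ratios.* Theorem 1 decides whether the optimal reward is positive in this case, but it does not approximate that reward. A simple mechanism may achieve a constant fraction here.

*Additive approximation.* Our reduction relies on exponentially small quantities. We do not know whether, for qualities in $[0,1]$, OPT can be approximated within additive error $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.

*Short scoring scales.* Reviewers usually choose among a few scores. We do not know the complexity of the problem when the number of scores is fixed and the number of qualities grows.
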